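# The Limits of Streaming Over Random Regular Digraphs Under Adaptive Peer Churn

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Srikant showed that their random flow-assignment (RFA) algorithm streams at the full rate, with $O(\log N)$ delay, to almost all of $N$ peers joined by random 1-regular digraphs. Their analysis needs churn that is independent of the topology. We determine how far the guarantee extends when the number $M\ge2$ of digraphs is fixed and an adversary who sees the topology schedules $t$ arrivals and departures. RFA has a threshold at $t^*=\exp\big(\frac{\ln M\,\ln N}{2\ln\ln N}\big)$. For every fixed $\eta\in(0,1)$, it keeps its guarantee after $(t^*)^{1-\eta}$ events, while $(t^*)^{1+\eta}$ departures can reduce almost every peer to at most a $1/M$ fraction of the rate. For $t\le N^{1-\epsilon}$, we also find, up to a constant factor, the least worst-case delay with which a flow assignment computed centrally after the churn can give almost all peers the full rate. It is $\Theta(\log N)$ exactly when $t\le N^{1-1/M-\Omega(1)}$, it is $\Theta(\log N\log\log N)$ at $t=N^{1-1/M}$, and it eventually grows as $t/N^{1-1/M}$. All results hold with high probability.

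## I. Introduction

Take $M$ independent random permutations of $N$ nodes, and draw an edge from every node to each of its $M$ images. To delete a node, connect its predecessor to its successor in each permutation. If the deleted nodes are named in advance, the permutations stay uniformly random, however many nodes are deleted. Suppose instead that they are chosen by someone who has seen the graph. No node ever loses degree, and deleting the neighbors of a node just gives it new ones. How many deletions does it take to do real damage?

The question comes from peer-to-peer (P2P) streaming. Kim and Srikant [1] use this graph as an overlay and split a video stream into $M$ flows. Their RFA algorithm assigns the flows to the edges so that all but an $o(1)$ fraction of the peers receive every flow with $O(\log N)$ delay. The attraction of the design is that a simple local rule absorbs peer churn. The analysis starts from a uniform topology, which is justified when arrivals and departures do not depend on the topology. It does not cover an attacker who maps the overlay and then forces selected peers offline.

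In this paper, we show how much adaptive churn the design tolerates, both with RFA and with the best possible flow assignment. For RFA, the answer is $N^{(1/2+o(1))/\log_M\ln N}$ events (Theorem 1). Below this threshold, the guarantee of [1] holds against every adversary. Above it, the adversary can build a small subgraph around the source that traps all flows but one.

The topology itself is much more resilient. For $t\le N^{1-\epsilon}$ events, we give matching upper and lower bounds on the delay of full-rate streaming to almost all peers (Theorem 2). The lower bound applies to every dissemination scheme that uses the directed edges of the overlay. The upper bound uses a centrally computed assignment. Throughout, $M$ is fixed, and performance is measured on the network left by the churn.

We next describe earlier work. The repair rule is due to Law and Siu [3], who analyzed random Hamiltonian cycles under oblivious churn. It was applied to streaming in [2]. Pandurangan, Robinson and Trehan [4] observe that the guarantees of [3] degrade under adversarial deletions, and they design a different overlay. Other work resists adversaries by repeatedly renewing the random choices [5], [6], or maintains streaming trees by rewiring the overlay [7], [8]. Deletions without repair are studied in [9], [10]. We know of no earlier tight bound on rate or delay for the unmodified rule under adaptive churn.

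Several of our ingredients are known. The division of the RFA analysis into a tree phase and a random phase follows [1]. Our simplest attack, the single tube, is the classical diagonal construction of a long chain among random points (see [11]). The use of expansion to find short augmenting paths appears in [12], and routing through a typical relay goes back to [13].

Section II gives the model and Section III states the results. Sections IV and V develop the two theorems, with the longer proofs deferred to the appendix.

## II. System Model

We fix $M\ge2$ and write $L=\ln N$. An event holds *with high probability* (w.h.p.) if its probability tends to one as $N\to\infty$. Implied constants may depend on $M$ and on the fixed parameters $c,\eta,\epsilon$ below. Inequalities are asserted for large $N$.

### A. Peer-Pairing Algorithm

A network consists of $M$ *layers* on a common set of peers. Each layer is a 1-regular digraph, that is, a permutation. One peer $s$ is the source and never leaves. The pairing algorithm of [1] has two rules.

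1. An arriving peer picks, independently in each layer, a uniformly random *host* among the present peers, itself included. It inserts itself immediately after the host, or forms a loop if it picked itself.
2. When a peer departs, its parent is joined to its child in each layer.

A network is *uniform* if its layers are independent uniform permutations. Let $G^X$ be the network obtained from $G$ when a set $X\not\ni s$ departs. Its layers are the permutations *induced* on the remaining peers. Each induced edge stands for a *segment* of the original layer, and we call the number of interior peers of that segment its *gap*. Distinct induced edges have edge-disjoint segments. If $G$ is uniform and $X$ is fixed, then $G^X$ is uniform.

### B. Chunk Dissemination Algorithm

An edge carries one chunk per time slot, and the source generates $M$ flows of unit rate. In a *flow assignment*, every peer other than $s$ matches its $M$ incoming edges to the $M$ flows. A peer receives flow $f$ with delay $D$ if a path of at most $D$ flow-$f$ edges leads to it from $s$ [1, Lemma 2]. If no flow-$f$ path exists, the peer does not receive that flow.

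The *depth* of a peer is its distance from $s$. Fix $0<c<1$ and let
$$d^*=\lceil\log_M(N/L^c)\rceil .$$
The analysis in [1] is written for $M=2$, with base 2 in this formula.

Under RFA, a peer of depth $d$, where $1\le d\le d^*$, selects an incoming edge from depth $d-1$ and assigns its *main flow* to that edge. The main flow is $m$ if the edge is the source's layer-$m$ edge, and is otherwise inherited from the selected parent. Ties and all remaining assignments are decided at random. The peers draw their random bits in advance, independently of the network.

### C. Adaptive Churn

We start from a uniform network $G$ on a set $V$ of $N$ peers. An *adversary with budget $t$* schedules at most $t$ events, one at a time. Each event is an arrival, or the departure of a non-source peer of its choice. The adversary knows the topology, the whole history and the random bits of RFA. It does not control or foresee the hosts of an arriving peer. The final network is $G'$, with peer set $V'$.

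For the analysis, we define the *history network* $G^+$. It undergoes the same events, except that departed peers stay in place and merely cease to be eligible as hosts. Then $G'=(G^+)^X$, where $X$ is the set of departed peers.

## III. Streaming Rate and Delay

Our first result locates the point at which RFA fails. Let
$$t^*=N^{1/(2\log_M L)} .$$

**Theorem 1.** *Fix $0<\eta<1$.*

*(a) For every adversary with budget $t\le(t^*)^{1-\eta}$, w.h.p. RFA on $G'$ delivers all $M$ flows to $(1-o(1))N$ peers with delay $(1+o(1))\log_MN$.*

*(b) W.h.p. there is a set $X$ of at most $(t^*)^{1+\eta}$ peers such that under RFA on $G^X$, whatever its random choices, only $N^{o(1)}$ peers receive any of the flows $2,\dots,M$.*

Our second result allows any flow assignment. With $\ln^+x=\max(\ln x,0)$, define
$$\tau=\frac{t}{N^{1-1/M}},\qquad \Delta=\tau+L\,\ln\!\Big(2+\frac{L}{1+\ln^+(1/\tau)}\Big).$$

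**Theorem 2.** *Fix $0<\epsilon<1$. There are constants $c_1,c_2>0$ such that the following hold for $1\le t\le N^{1-\epsilon}$.*

*(a) W.h.p. there is a set $X$ of at most $t$ peers such that at most $\sqrt N$ peers of $G^X$ have depth at most $c_1\Delta$.*

*(b) For every adversary with budget $t$, w.h.p. $G'$ has a flow assignment that delivers all $M$ flows to $(1-o(1))N$ peers with delay $c_2\Delta$.*

Part (a) concerns distances, so neither coding nor a lower streaming rate avoids it. Within the range of the theorem, the main regimes are as follows.

| Budget | Optimal worst-case delay |
|---|---|
| $t\le N^{1-1/M-\Omega(1)}$ | $\Theta(\log N)$ |
| $t=\Theta(N^{1-1/M})$ | $\Theta(\log N\log\log N)$ |
| $t\ge N^{1-1/M}\log N\log\log N$ | $\Theta(t/N^{1-1/M})$ |

The delay is $O(\log N)$ only for the budgets in the first row.

We use two standard tools. First, when part of a uniform layer has been exposed, the unknown end of a further edge is uniform among the peers still available. If the network has $(1+o(1))N$ peers and $o(N)$ edges are exposed, then
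$$P[\text{the unknown end is a given peer}\mid\text{exposed edges}]\le 2/N. \tag{1}$$
Second, a binomial variable with mean $\mu$ is at least $y$ with probability at most $2^{-y}$ whenever $y\ge6\mu$. It is at most $\mu/2$ with probability at most $e^{-\mu/8}$.

The attacks use a geometric picture of the network.

**Lemma 1.** *One can generate $G$ together with points $x(v)\in[0,1]^M$, where $x(s)=0$, and a Poisson process $\mathcal P$ of intensity $N/2$ on the cube, so that w.h.p.:*

1. *In each layer $m$, the peers with $x_m\le1/L$ form a directed path in increasing order of $x_m$.*
2. *Every point of $\mathcal P$ is the point of a peer.*
3. *For each $m$, every interval of length $y\ge L^2/N$ contains the $m$-th coordinates of at most $4Ny$ peers.*

*Proof.* Give the non-source peers the first $N-1$ terms of an independent uniform sequence of points. For each $m$, draw a uniform $u_m\in(0,1)$. Let the layer-$m$ cycle through $s$ visit the peers with $x_m<u_m$ in increasing order, and permute the other peers uniformly. This cycle has uniform length in $\{1,\dots,N\}$ and is uniform given its length. Hence the layers are uniform, and they are independent.

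Item 1 holds when every $u_m>1/L$. For item 2, let $\mathcal P$ consist of the first $\mathrm{Poisson}(N/2)$ terms of the sequence. Item 3 follows from a Chernoff bound for each interval in a grid of spacing $L^2/(2N)$. ∎

## IV. Threshold of the RFA Algorithm

The value of $t^*$ has a simple explanation. A budget $t$ gives about $t$ ways to redirect each edge, so the adversary can merge two paths of length $\ell$ when $t^{2\ell}\gg N$. Repeated merges remove about an $M^{-\ell}$ fraction of a flow's tree every $\ell$ levels. Only $O(\log N)$ levels are available, so these losses matter only if $\ell$ is at most about $\log_ML$.

The proof has three steps.

**Step 1:** Below the threshold, no set of departures creates many collisions near the source.

**Step 2:** When there are few such collisions, RFA fails with a probability small enough for a union bound over all sets of departures.

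**Step 3:** Above the threshold, the adversary can thin out $M-1$ of the trees and then feed them into the remaining one.

### A. Collisions Near the Source

Explore the network from $s$ by breadth-first search. An edge is a *collision* if its head has already been reached. Let $N_d$ be the number of peers of depth $d$, and let $Z_d$ be the number of collisions whose tail has depth $d-1$. Then
$$N_d=MN_{d-1}-Z_d. \tag{2}$$
Put $r=\lfloor L/\sqrt{\ln L}\rfloor$. Thus $M^r=N^{o(1)}$, but $M^r$ exceeds every fixed power of $t^*$. Call a network *tree-like* if $Z_d\le M^d/L$ for all $d\le r$.

In the next two propositions, $G_0$ is a uniform network on $N+O(\sqrt N)$ peers. All parameters are still computed from $N$.

**Proposition 1.** *W.h.p., $G_0^X$ is tree-like for every $X$ with $|X|\le2(t^*)^{1-\eta}$.*

See Appendix A for the proof.

### B. Reaching the Other Peers

Let $p=M^{d^*}/N=\Theta(L^{-c})$ and $D^*=d^*+\lceil L^{(1+c)/2}\rceil$. Note that $M^{D^*}=N^{1+o(1)}$.

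**Proposition 2.** *There is a constant $C$ such that the following event has probability at most $\exp(-M^{r/2})$: the network $G_0$ is tree-like, yet under RFA more than $CpN$ peers fail to receive all flows with delay $D^*$. This holds for every fixed value of the random bits of RFA.*

See Appendix B for the proof.

*Proof of Theorem 1(a).* Fix the random bits of RFA. Append arrivals to the schedule until there have been exactly $t$ of them. Then $G^+$ has $N+t$ peers, and $G'=(G^+)^X$ for some $X$ with $|X|\le2t$.

Name the newcomers by order of arrival. The value of $G^+$ determines $G$ and all the hosts, as one sees by removing the newcomers in reverse order. Hence, whatever the strategy, each value has probability at most
$$(N!)^{-M}(N-t)^{-Mt}=(1+o(1))\,((N+t)!)^{-M}.$$
It therefore suffices to prove the conclusion for a uniform $G^+$, simultaneously for all $|X|\le2t$.

By Proposition 1, w.h.p. all the networks $(G^+)^X$ are tree-like. Each of them is uniform, so Proposition 2 applies to it. The union bound gives $(2N)^{2t}\exp(-M^{r/2})=o(1)$. ∎

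### C. A Trap for All Flows but One

Set
$$\ell=\lfloor\log_M(L/\ln^4L)\rfloor,\qquad K=\lceil(2\ell+2)M^\ell\ln M\rceil,\qquad R=K\ell+2 .$$
Then $\ell=(1-o(1))\log_ML$ and $R=O(L/\ln^2L)$, so $R<d^*$.

In the trees below, each internal vertex has one outgoing edge in each layer. A *block* is a complete $M$-ary tree of depth $\ell$ in which the two leaves reached by the layer sequences $1,2,1,\dots$ and $2,1,2,\dots$ are identified. It has $M^\ell-1$ *ends*. We build a digraph $H$ with root $s$ as follows.

1. The layer-1 child of $s$ is the top of a complete $M$-ary tree $T$, whose leaves are at depth $R$ from $s$.
2. Each other child of $s$ is the top of a block. Every end is the top of a further block, until there are $K$ generations of blocks.
3. Each end of the last generation, at depth $R-1$, gets $M$ outgoing *closing edges*, one in each layer.

It remains to choose the heads of the closing edges. Their number is
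$$M(M-1)(M^\ell-1)^K\le M^{K\ell+2}e^{-K/M^\ell}\le M^{(K-2)\ell},$$
and the right side is the number of vertices of $T$ at depth $(K-2)\ell+1$. Give each closing edge its own vertex at that depth. From this vertex, choose a downward path of length $2\ell$ whose consecutive edges lie in different layers and whose last layer differs from that of the closing edge. The closing edge points to the end of this *closing path*, which has depth $R-1$.

The digraph $H$ is acyclic. In each layer, every vertex has at most one incoming and one outgoing edge. It has at most $2M^R=\exp(O(L/\ln^2L))$ vertices.

**Lemma 2.** *If a network contains a layer-preserving copy of $H$ rooted at the source, then under RFA no peer outside the copy receives any of the flows $2,\dots,M$.*

*Proof.* Every vertex of depth less than $R$ has all its outgoing edges in $H$, and closing edges do not increase depth. So the depths in the construction are the true depths, and every peer outside the copy has depth greater than $R$.

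Each vertex of $T$ therefore has exactly one incoming edge from a smaller depth, namely its tree edge. Since $R<d^*$, RFA assigns flow 1 to every edge of $T$. A path from $s$ can leave the copy only through a leaf of $T$, so it must use an edge of $T$. ∎

**Proposition 3.** *W.h.p. there is a set $X$ with $|X|\le(t^*)^{1+\eta}$ such that $G^X$ contains a layer-preserving copy of $H$ rooted at $s$.*

See Appendix C for the proof. Lemma 2 and Proposition 3 give Theorem 1(b).

## V. Delay of the Best Flow Assignment

In this section, $1\le t\le N^{1-\epsilon}$. We first construct the attacks. We then show that $G'$ has few nested small cuts, and use this fact to carry the flows to an undamaged part of the network.

### A. Tubes

A *tube* is a sequence of peers in which each peer but the last sends all its $M$ edges to the next. A budget $t$ buys one tube of length about $\tau$.

For small $\tau$, the adversary does better with an $M$-ary tree of tubes. Each branching gives it many choices for the first peer of the next tube, and some choice starts an unusually cheap tube. At $\tau=1$, the tubes of generation $j$ have length of order $L/(j+\ln L)$. Summing over $j$ produces the term $L\ln L$.

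**Proposition 4.** *Let $\kappa=1/(8M)$. W.h.p., some set of at most $t$ departures leaves at most $\sqrt N$ peers within distance*

1. *$\Omega(\tau)$ of the source, if $\tau\ge L$;*
2. *$\Omega(\Delta)$ of the source, if $N^{-\kappa}\le\tau\le1$.*

See Appendix D for the proof, which does not require $t$ to be an integer.

*Proof of Theorem 2(a).* If $\tau<N^{-\kappa}$, then $\Delta=O(L)$, and in any network at most $2N^{1/3}$ peers have depth at most $\frac13\log_MN$. If $N^{-\kappa}\le\tau\le1$, use item 2. If $\tau>1$, then $\Delta=\Theta(\tau+L\ln L)$. Use item 1 when $\tau\ge L\ln L$, and otherwise use item 2 with the smaller budget $N^{1-1/M}$. ∎

### B. Nested Cuts

For $S\subseteq V'$, let $w(S)$ be the number of edges of $G'$ that leave $S$. The same number enter $S$. Let $\mu(S)=\min(|S|,|V'\setminus S|)$.

**Proposition 5.** *There are constants $\beta,C_1,C_2>0$ such that, for every adversary with budget $t$, w.h.p.:*

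1. *$w(S)\ge\beta\mu(S)$ whenever $\mu(S)\ge C_1t$.*
2. *For every ordering $v_1,v_2,\dots$ of $V'$,*
$$\sum_{k=1}^{|V'|-1}\frac1{1+w(\{v_1,\dots,v_k\})}\le C_2\Delta. \tag{3}$$

See Appendix E for the proof. Its main idea is to keep only the peers at which the ordering has a small cut. The permutations induced on those peers still have small cuts, and there are few such permutations.

**Lemma 3.** *Suppose that (3) holds for every ordering. Let $u\ne s$ be a peer such that $w(S)\ge M$ whenever $s\in S$ and $u\notin S$. Then $G'$ has $M$ edge-disjoint paths from $s$ to $u$ of total length $O(\Delta)$.*

*Proof.* We augment $M$ times along a shortest residual path. Suppose the current integral flow has value $j<M$. For a set $S$ containing $s$ but not $u$, the number of residual edges leaving $S$ is
$$w(S)-j\ge\frac{1+w(S)}{M+1}.$$

Order the peers by residual distance from $s$. For $i$ smaller than the distance to $u$, let $B_i$ be the ball of radius $i$, and let $n_i$ be the number of peers at distance exactly $i$. All residual edges leaving $B_i$ start at these $n_i$ peers, so $1+w(B_i)\le2M(M+1)n_i$.

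Removing one peer from a set changes $w$ by at most $M$. Hence each of the $n_i$ prefixes that end in level $i$ has $1+w\le(2M^2+3M)n_i$. The level thus contributes at least $1/(2M^2+3M)$ to (3).

Every augmenting path therefore has length $O(\Delta)$. The final flow uses $O(\Delta)$ edges and contains the required paths. ∎

### C. Streaming Through a Relay

We now send all flows to a typical peer and let that peer act as the source of RFA. An intermediate peer keeps the feeding paths out of the relay's way.

*Proof of Theorem 2(b).* For each $u\in V$, run RFA in the original network $G$ with source $u$. Call a pair $(u,v)$ of distinct peers *served* if $v$ receives all flows with delay $D^*$. In that case, let $Q(u,v)$ be the union of the $M$ edge-disjoint paths that deliver them. By Propositions 1 and 2, symmetry and Markov's inequality, w.h.p. all but $o(N^2)$ pairs are served.

Call a walk in $G$ *short* if its length is at most $D^*$. For any set $Y$, the number of pairs joined by a short walk that meets $Y$ is at most
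$$|Y|\sum_{i\le D^*}(i+1)M^i=|Y|\,N^{1+o(1)}. \tag{4}$$
Let $Y_0$ consist of the endpoints of all edges of $G$ that are missing from $G'$. Each event destroys at most $2M$ edges, so $|Y_0|=O(t)$.

Put $r_1=\lfloor\frac14\log_MN\rfloor$. Call $(u,v)$ *tangled* if some short path from $u$ to $v$ contains a peer $z\ne v$ with $\mathrm{dist}_G(v,z)\le r_1$. A shortest path from $v$ back to such a peer shares no edge with the first path. Summing over the layer sequences of both paths and applying (1) to their last edges, a fixed pair is tangled with probability at most
$$2M^{D^*}\cdot\frac2N\cdot2M^{r_1}\cdot\frac{2D^*}N=o(1).$$

Call a pair *good* if it is served, is not tangled, and is joined by no short walk that meets $Y_0$. W.h.p., all but $o(N^2)$ pairs are good. For a good pair, $Q(u,v)\subseteq G'$.

A given peer lies on a cycle shorter than $N/L$ in some layer of $G$ with probability at most $M/L$. So w.h.p. neither $s$ nor more than $o(N)$ other peers do. Choose $u\in V\cap V'$, $u\neq s$, that lies on no such cycle and for which $(u,v)$ is good for all but $o(N)$ peers $v$.

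Suppose that $s\in S$, $u\notin S$ and $w(S)<M$. Then $S$ is a union of cycles of some layer of $G'$, so $\mu(S)\ge N/L-t$. This contradicts item 1 of Proposition 5. Hence Lemma 3 gives a union $F$ of $M$ edge-disjoint paths from $s$ to $u$, with $O(\Delta)=O(N^{1-\epsilon})$ peers.

Apply (4) to the peers of $F$. We can then choose $v$ such that $(u,v)$ is good and, for all but $o(N)$ peers $x$, the pair $(v,x)$ is good and $Q(v,x)$ avoids $F$.

Since $(u,v)$ is not tangled, each peer $z\ne v$ of $Q(u,v)$ belongs to $Q(v,x)$ for at most $2M^{D^*-r_1}=N^{3/4+o(1)}$ peers $x$. There are only $O(L)$ such $z$. Thus, for $(1-o(1))N$ peers $x$, the graph $Q(v,x)$ lies in $G'$ and meets $F\cup Q(u,v)$ only in $v$.

Every cut that separates $s$ from $v$ separates $s$ from $u$ or $u$ from $v$. By Menger's theorem, $F\cup Q(u,v)$ contains $M$ edge-disjoint paths from $s$ to $v$. Assign one flow to each of these paths. On the graphs $Q(v,x)$ above, keep the assignment made by RFA with source $v$.

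No edge gets two flows, and no peer gets the same flow on two incoming edges. So this partial assignment extends to a flow assignment. The peers $x$ receive all flows with delay $O(\Delta+D^*)=O(\Delta)$. ∎

## VI. Conclusions

For fixed $M$, the guarantee of Kim and Srikant extends to adaptive churn up to a threshold of $N^{(1/2+o(1))/\log_M\ln N}$ events, and the constant $1/2$ is exact. A different flow assignment keeps the full rate and logarithmic delay for almost all peers up to $N^{1-1/M-\Omega(1)}$ events, and no scheme on this overlay does better.

These results are asymptotic, and the trap is not meant as an attack on networks of practical size. The assignment in Theorem 2(b) uses global knowledge. We do not know whether a rule as simple as RFA attains the same bound.

## Appendix

### A. Proof of Proposition 1

Suppose that $Z_d>M^d/L$ in $G_0^X$ for some $d\le r$, and put $j=\lceil M^d/L\rceil$. Take $j$ of these collisions, together with the paths of the search tree from $s$ to their endpoints. Call the resulting layered digraph a *pattern*.

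A pattern is specified by layer sequences. For each collision, there are at most $M^d$ choices for its tail and layer, and at most $2M^d$ choices for its head. So there are at most $(2M^{2r})^j=N^{o(j)}$ patterns.

At most $\min(M^i,2j)$ tree edges of the pattern enter depth $i$. The depths with $M^i\le j$ contribute at most $2j$ edges in total. Since $M^d\le jL$, there are at most $\log_ML+1$ other depths. Including the collisions, the pattern has at most $j(2\log_ML+5)$ edges.

Each edge has gap at most $|X|$. The number of possible vectors of gaps is therefore at most
$$\big(3(t^*)^{1-\eta}\big)^{j(2\log_ML+5)}=N^{(1-\eta+o(1))j}.$$

Fix the pattern and the gaps. Expose the corresponding segments of $G_0$, starting from $s$ and taking the tree edges first. This exposes $N^{o(1)}$ edges. The segments must be edge-disjoint, so we reject if an edge is met twice. The last edge of each collision segment must end at a peer that is already determined. By (1), all $j$ do so with probability at most $(2/N)^j$.

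The probability for a given $d$ is thus at most $N^{-(\eta-o(1))j}$. Summing over $d\le r$ gives $o(1)$. ∎

### B. Proof of Proposition 2

*The tree phase.* Expose the outgoing edges of all peers of depth less than $d^*$, in breadth-first order. At step $d$, at most $M^d$ edges are exposed and at most $2M^d$ peers have been reached. By (1), $Z_d$ is dominated by $\mathrm{Bin}(M^d,4M^d/N)$. Except with probability $d^*2^{-M^r/L^2}$, we therefore have
$$Z_d\le24M^{2d}/N+M^d/L^2\qquad(r<d\le d^*).$$

Condition on an exposure that satisfies these bounds and is tree-like. Then
$$\sum_{d\le d^*}Z_dM^{-d}\le r/L+48p+d^*/L^2=o(1).$$
By (2), $N_{d^*}=(1-o(1))pN$. Call a peer of depth $d^*$ with main flow $f$ an *$f$-seed*. No flow has more than $pN/M$ seeds, so every flow has $(1/M-o(1))pN$ seeds.

Call a peer of depth $d^*$ *marked* if at least two of its incoming edges are exposed. There are at most $Z_{d^*}=O(p^2N)$ marked peers. At this point, every peer's matching of layers to flows is determined.

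*The random phase.* Discard the at most $2pN$ peers of depth at most $d^*$. Divide the other peers into batches of size between $N^{1/4}$ and $2N^{1/4}$. Fix a batch and a flow $f$, and let $k=D^*-d^*$.

From each member of the batch in turn, trace the flow-$f$ edges backward, exposing them one at a time. A trace *succeeds* when it reaches an $f$-seed. Otherwise, it *fails* when it steps onto a marked peer, a member of the batch or a previously visited peer, or when it has made $k$ steps.

Each step uses an unexposed edge. Indeed, the tail of an unexposed edge has depth at least $d^*$. If the trace continues from that peer, then the peer has at most one exposed incoming edge, and that edge carries a main flow other than $f$.

The traces of the batch expose at most $2kN^{1/4}$ edges. So, given the past, each step reaches an $f$-seed with probability at least $p/(2M)$, and reaches a forbidden peer with probability $O(p^2)$. Each trace therefore fails with conditional probability at most
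$$O(p^2)\cdot\frac{2M}p+\Big(1-\frac p{2M}\Big)^k\le C'p$$
for a constant $C'$.

The number of failures is dominated by a binomial variable. It exceeds a $6C'p$ fraction of the batch with probability at most $2^{-6C'pN^{1/4}}$. A successful trace gives delay at most $D^*$. A union bound over all batches and flows completes the proof, since the two error probabilities together are smaller than $\exp(-M^{r/2})$. ∎

### C. Proof of Proposition 3

Let $\gamma=(1+\eta)/(2\log_ML)$, so that $N^\gamma=(t^*)^{1+\eta}$, and let $n=\lceil N^{1-\gamma}\rceil$. Number the non-root vertices of $H$ by $1,\dots,h$ so that the numbers increase along edges. Note that $h=N^{o(\gamma)}$.

*Cells.* A *track* is a maximal directed path of $H$ within one layer, possibly a single vertex. Each vertex lies on one track in each layer.

Use Lemma 1. In each coordinate, divide $(0,1/L]$ into $(h+1)n$ *cells* of length $\delta=1/((h+1)nL)$. Give each track of that layer its own *pool* of $n$ cells. The pool of the root's track includes the first cell, which is assigned to that track.

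We will assign to every other track one cell from its pool. Divide each cell into $h$ equal parts. The *box* of vertex $i$ is the product of the $i$-th parts of the cells of its $M$ tracks. Our goal is that every box contains a point of $\mathcal P$.

This goal suffices. Select one point in each box, and remove every other peer that has a coordinate in an assigned cell. Each assigned cell then holds exactly the selected peers of its track, in the correct order. By Lemma 1, the selected peers and $s$ form a copy of $H$. The number of departures is at most $M(h+1)\cdot4N\delta\le N^\gamma$.

*Placing the vertices.* To *place* a vertex is to assign cells to all its tracks so that its box is nonempty. The possible boxes of different vertices are disjoint, so each vertex uses fresh randomness. Put
$$g=\frac N2\Big(\frac\delta h\Big)^Mn^{M-1}=N^{(1-o(1))\gamma}.$$

We single out two kinds of *chains*. The first consists of the $2\ell-1$ vertices on the two alternating paths of a block, excluding its top, listed down one path and up the other. The second consists of the $2\ell$ vertices of a closing path, excluding its top.

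We place the vertices outside $T$ first, and then those of $T$. Each vertex is placed after its parents, except that all vertices of a chain are placed together.

A vertex in no chain has one incoming edge, whose track already has a cell. Its other $M-1$ tracks begin at the vertex and have no cell yet. All $n^{M-1}$ possible boxes are empty with probability $e^{-g}$.

Now consider a chain $y_1,\dots,y_k$, where $k\ge2\ell-1$. There are tracks $\theta_1,\dots,\theta_{k+1}$ such that $y_i$ lies on $\theta_i$ and $\theta_{i+1}$, and these two belong to different layers. The tracks $\theta_1$ and $\theta_{k+1}$ already have cells, while $\theta_2,\dots,\theta_k$ do not. Each remaining track through $y_i$ begins at $y_i$ and meets no other vertex of the chain.

Let $W_1$ consist of the cell of $\theta_1$. Let $W_{i+1}$ be the set of cells in the pool of $\theta_{i+1}$ that give $y_i$ a nonempty box, together with some cell of $W_i$ and some cells for its other $M-2$ tracks. Given $W_i$, each of the $n$ cells belongs to $W_{i+1}$ independently with probability $1-\exp(-g|W_i|/n)$. The mean of $|W_{i+1}|$ is at least $\frac12\min(g|W_i|,n)$. Hence, when $W_i$ is nonempty,
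$$|W_{i+1}|\ge\tfrac14\min(g|W_i|,n)$$
except with probability $e^{-g/16}$.

Since $(g/4)^{2\ell-2}=N^{1+\eta-o(1)}>n$, we obtain $|W_k|\ge n/4$. The cell of $\theta_{k+1}$ then belongs to $W_{k+1}$ except with probability $e^{-g/4}$. Tracing the choices backward places the whole chain.

The total probability of a failed placement is $O(he^{-g/16})=o(1)$. ∎

### D. Proof of Proposition 4

We use Lemma 1 in both parts.

*1) A single tube.* Let $\delta=N^{-1/M}$ and $k=\lfloor\tau/(4M)\rfloor$. The boxes $((i-1)\delta,i\delta]^M$, for $1\le i\le k$, meet $\mathcal P$ independently with probability $1-e^{-1/2}>1/3$. W.h.p., at least $k/3$ of them do.

Select one point from each nonempty box, and remove every other peer with a coordinate in $(0,k\delta]$. This takes at most $4MNk\delta\le t$ departures. The source and the selected peers form a tube of at most $k+1\le\sqrt N$ peers. Every other peer has depth greater than $k/3$.

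*2) A tree of tubes.* Let $J=\lfloor\kappa\log_MN\rfloor$. For $1\le j\le J$, set
$$\delta_j=\frac t{NM^jL^3},\qquad b_j=\ln\frac4{N\delta_j^M},\qquad \ell_j=\Big\lfloor\frac{\kappa L}{2b_j}\Big\rfloor .$$
We have $N\delta_j^M=(\tau/(M^jL^3))^M\le1$. So a box of side $\delta_j$ meets $\mathcal P$ with probability at least $e^{-b_j}$. Also, $\ell_j+1\le L$.

We build a tube of $\ell_j+1$ peers for each word $\nu\in\{1,\dots,M\}^j$, in order of increasing $j$. Each word is allowed $\lceil N^\kappa\rceil$ trials.

Divide $(0,1/L]$ into *zones* of length $\zeta=1/(5LN^{2\kappa})$, ignoring any remainder. Reserve the first zone for the source. There are at most $2N^\kappa$ words, so each trial of each word can have its own zone. Each completed tube has an *end mark* in the cube. The empty word corresponds to the source and has end mark $0$.

Let $\nu$ have length $j$ and last letter $m$, and let $a$ be the end mark of its parent word. A trial proceeds as follows.

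1. Find $x\in\mathcal P$ with $x_m\in(a_m,a_m+\delta_j]$ and with all other coordinates in the first half of the trial's zone.
2. Put $z_m=a_m+\delta_j$ and $z_i=x_i$ for $i\ne m$. For each $1\le q\le\ell_j$, find a point of $\mathcal P$ in $z+((q-1)\delta_j,q\delta_j]^M$.

At the first successful trial, select these $\ell_j+1$ points. The new end mark is $a'=z+\ell_j\delta_j(1,\dots,1)$. Declare the interval $(a_m,a'_m]$ *used* in coordinate $m$, and the interval $(x_i,a'_i]$ used in each coordinate $i\ne m$.

In each coordinate, the used intervals join up into runs. A run begins at the source or in the first half of a trial's zone. Its length is at most $\sum_jL\delta_j\le N^{-1/M}<\zeta/2$. So each run stays in its own zone.

Every region examined by a trial has one coordinate in the zone of an ancestor, and all other coordinates in the trial's own zone. Thus different trials examine disjoint regions. The regions within one trial are disjoint in coordinate $m$.

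The region in step 1 has Poisson mean
$$\tfrac12N\delta_j(\zeta/2)^{M-1}\ge N^{1-1/M-2\kappa M-o(1)}\ge N^{1/4-o(1)}.$$
Given the past, a trial therefore succeeds with probability at least $\frac12e^{-b_j\ell_j}\ge\frac12N^{-\kappa/2}$. By a union bound, w.h.p. every word has a successful trial.

Remove every unselected peer that has a coordinate in a used interval. The number of departures is at most
$$\sum_{j\le J}M^j\cdot M\cdot4NL\delta_j=4MJt/L^2\le t .$$
The selected peers of each word now form a tube. For $|\nu|<J$, the layer-$m$ edge from the last peer of $\nu$ enters the first peer of $\nu m$. At most $2N^\kappa L$ peers are selected, and every other non-source peer has depth greater than $\sum_j(\ell_j+1)$.

Put $A=\ln(1/\tau)\le\kappa L$. Since $b_j=O(j+A+\ln L)$,
$$\sum_{j\le J}(\ell_j+1)=\Omega\Big(L\sum_{j\le J}\frac1{j+A+\ln L}\Big)=\Omega\Big(L\ln\Big(1+\frac J{1+A+\ln L}\Big)\Big).$$
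Let $y=L/(1+A)\in[1,L]$. Then
$$\frac L{1+A+\ln L}\ge\tfrac12\min(y,L/\ln L)\ge\tfrac12\sqrt y .$$
As $J=\Theta(L)$, the sum is $\Omega(L\ln(2+y))=\Omega(\Delta)$. ∎

### E. Proof of Proposition 5

*Large sets.* We use Friedman's theorem [14, Theorem 1.1]. For fixed $M\ge2$ and $\xi>0$, it states that w.h.p. the $2M$-regular undirected multigraph formed from $M$ independent uniform permutations has all adjacency eigenvalues but the largest bounded in absolute value by $2\sqrt{2M-1}+\xi$.

For small $\xi$, this bound is less than $2M$. Half of the edges across any cut point in each direction. Hence, for some constant $\beta>0$, w.h.p. at least $2\beta\min(|S|,N-|S|)$ edges of $G$ leave each $S\subseteq V$.

The churn destroys at most $2Mt$ edges. For $S\subseteq V'$, applying the bound to $S\cap V$ gives
$$w(S)\ge2\beta(\mu(S)-t)-2Mt.$$
This proves item 1.

Let $k_0=\lceil C_1t\rceil$. By item 1, the terms of (3) with $k_0<k<|V'|-k_0$ sum to $O(L)$. Reversing the ordering turns the last $k_0$ terms into the first $k_0$. It remains to bound the terms with $k\le k_0$, for all orderings.

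*The effect of arrivals.* W.h.p. no arriving peer picks itself as host, since $Mt/(N-t)=o(1)$. In a layer of $G^+$, the *family* of $v\in V$ consists of $v$ and the newcomers between $v$ and the next peer of $V$. A newcomer joins the family of its host.

Let $b=\lceil2/\epsilon\rceil$. A given family gains $b$ members with probability at most
$$\binom tb\frac{b!}{(N-t)^b}=O(N^{-2}).$$
So the event $\mathcal E$, that no arrival forms a loop and all families have at most $b$ members, holds w.h.p.

Name the newcomers by order of arrival, so that there are at most $2N$ names in all. Fix a set $U$ of $n$ names, $n_+$ of which belong to newcomers. When they all arrive, let $\pi_m$ be the permutation induced on $V\cup U$ by layer $m$ of $G^+$.

The value of $\pi_m$ determines layer $m$ of $G$. For each newcomer in $U$, it also determines its predecessor in the induced permutation at the time of its arrival. The host must belong to the family of that predecessor. While families have at most $b$ members, this has conditional probability at most $b/(N-t)$, independently across layers. Hence, for all permutations $\sigma_1,\dots,\sigma_M$ of $V\cup U$,
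$$P[\mathcal E,\ \pi_m=\sigma_m\ \forall m]\le\Big(\frac1{N!}\Big(\frac b{N-t}\Big)^{n_+}\Big)^M\le\frac{(2b)^{Mn}}{((N+n_+)!)^M}. \tag{5}$$
At the cost of a factor $(2b)^{Mn}$, we may therefore treat the $\pi_m$ as independent and uniform.

*Counting small cuts.* Fix positive integers $w$ and $\lambda$, and put $n=\lambda w$. Suppose that some ordering has $n$ indices $k\le k_0$ whose prefixes have at most $w$ outgoing edges. Let $U$ be the set of the corresponding peers $v_k$. Divide it, in order, into groups $U_1,\dots,U_\lambda$ of size $w$. Put $\Gamma=k_0+t=O(t)$.

In each layer, the permutation induced on $U$ has two properties.

- At most $w$ of its edges leave any union $U_1\cup\dots\cup U_i$. Indeed, the segment in $G'$ of each such edge leaves the corresponding prefix, and the segments are edge-disjoint.
- Some $n-w$ of its edges have total gap at most $\Gamma$ in $\pi_m$. Indeed, all but $w$ of the segments in $G'$ stay inside the last of the $n$ prefixes. Their interior peers in $\pi_m$ belong to that prefix or have departed.

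We bound the probability that such groups exist. They can be chosen in at most $(2N)^n/(w!)^\lambda\le(2eN/w)^n$ ways.

For fixed groups, at most $(10w)^n$ permutations of $U$ have the first property. To see this, list $U$ group by group, in any fixed order within each group. Every initial part of the list has at most $2w$ outgoing edges and at most $2w$ incoming edges. For each element, record whether it is a fixed point and, if it is not, which of its two edges join it to earlier elements. This gives five possibilities. For each such edge, record which of the at most $2w$ open edges of that direction it is. These records determine the permutation, and there are at most $5^n(2w)^n$ of them.

The $n-w$ edges in the second property can be chosen in at most $2^n$ ways. Since $n\le\Gamma$, their gaps can be chosen in at most $\binom{\Gamma+n}n\le(2e\Gamma/n)^n$ ways. Expose these segments one after another. The last edge of each must end at a prescribed peer. By (1), a uniform permutation contains them all with probability at most $(2/N)^{n-w}$.

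Each layer thus contributes a factor of at most $(80e\Gamma/(\lambda N))^nN^w$. Using (5) and $N(t/N)^M=\tau^M$, the probability that $\mathcal E$ holds and such an ordering exists is at most
$$\Big(\frac{2eN}w\Big)^n(2b)^{Mn}\Big(\frac{80e\Gamma}{\lambda N}\Big)^{Mn}N^{Mw}\le\Big[\frac1w\Big(\frac{B\tau}\lambda\Big)^M\Big]^{\lambda w}N^{Mw} \tag{6}$$
for a constant $B\ge1$.

Take $\lambda$ equal to
$$\lambda_w=\Big\lceil eB\tau w^{-1/M}+\frac{(M+1)L}{a_w}\Big\rceil,\qquad\text{where } a_w=\max\{1,\ \ln w-M\ln(B\tau)\}.$$
Since $\lambda_w\ge\max(1,eB\tau w^{-1/M})$, the bracket in (6) is at most $e^{-a_w}$. So (6) is at most $N^{-w}$. Summing over $w$, w.h.p. every ordering has, for every $w$, fewer than $w\lambda_w$ indices $k\le k_0$ whose prefixes have at most $w$ outgoing edges.

*Summing over scales.* Group the indices $k\le k_0$ by the least power of two $w=2^i$ that is at least the size of their cut. Each term of such a group is at most $2/w$. These indices therefore contribute to (3) at most
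$$2\sum_{0\le i\le\log_2N}\lambda_{2^i}=O\Big(\tau+L+L\sum_{0\le i\le\log_2N}\frac1{a_{2^i}}\Big).$$

If $\tau\le1$, put $A=\ln(1/\tau)$. Then $a_{2^i}=\Omega(1+A+i)$, so the last sum is $O(\ln(2+L/(1+A)))$.

If $\tau>1$, then $O(1+\ln\tau)$ of the numbers $a_{2^i}$ equal 1, and the rest grow linearly. The last sum is then $O(\ln\tau+\ln L)$, and we have $L\ln\tau\le\tau+L\ln L$.

In both cases, the contribution is $O(\Delta)$. ∎
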